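# Convergence Rates of Noisy Subspace Iteration in High Dimension: The Lyapunov Spectrum Without Isotropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A subspace iteration driven by random matrices forgets its initial weight matrix at a rate equal to a gap between two Lyapunov exponents. This paper computes the exponents, as the dimension $n$ tends to infinity, for independent identically distributed matrices with an arbitrary bounded mean. The noise may contain correlated entries and a sample matrix formed from a batch of order $n$. It is generated by independent Gaussian or bounded variables and must include a white error of fixed positive level. A one-variable maximum formula gives the distribution of the exponents and extends Newman's triangle law. Where an effective mean matrix has bounded resolvent, a mean-square loop gain locates the gaps and excludes every stray exponent. For the orthonormalized block form of Oja's algorithm with such errors, and finitely many covariance eigenvalues of proportional multiplicities, this yields the limiting rate and a necessary and sufficient condition for it to be positive.**

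***Index Terms*—Convergence rate, global convergence, Lyapunov exponents, principal subspace, random matrix products.**

## I. Introduction

Adaptive systems often compress a stream of high-dimensional vectors by projecting it onto the principal subspace of its covariance matrix $C$. Many methods for learning this subspace have the form

$$M(t)=\operatorname{orth}\big(A_tM(t-1)\big),\tag{1}$$

where $M(t)$ is an $n\times p$ weight matrix and orth orthonormalizes the columns. Oja's algorithm [1], with step size $\gamma$, blocks of $m$ samples, and a matrix $\sigma Z_t$ of random errors, is the case

$$A_t=I+\frac{\gamma}{m}\sum_{j=1}^m x_{t,j}x_{t,j}^T+\sigma Z_t.\tag{2}$$

Without errors and for small $\gamma$, it is associated, like its neural version [2], with the ordinary differential equation

$$\dot M=CM-MM^TCM.\tag{3}$$

Chen, Hua, and Yan [3] used the explicit solution in [4] to find the limit of (3), up to a rotation, from an arbitrary initial matrix. For a generic start, the exponential rate is the gap between the $p$th and $(p+1)$th eigenvalues of $C$. Their simulations also indicated that rounding errors remove the dependence of the extracted subspace on the start. Nonsymmetric matrices $C$ are treated in [5].

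The sharp rate of the random iteration (1) is a different quantity. The bounds of [6]–[8] give sufficient conditions for accuracy, up to constant or logarithmic factors. The exact high-dimensional analysis of [9] concerns a fixed number of spikes. When the noise is comparable with the eigenvalue gap, the rate is no longer determined by the mean of $A_t$. It is the difference $\chi_p-\chi_{p+1}$ of two Lyapunov exponents of the product $A_t\cdots A_1$.

The classical formulas for large Lyapunov spectra rely on isotropy. Newman [10] treated rotation-invariant ensembles, Isopi and Newman [11] treated centered matrices with identically distributed entries, and Kargin [12] treated products of free operators. These models have no preferred subspace to learn. Clark [13] and Wang and Dai [14] recently derived Lyapunov spectra of random recurrent networks by mean-field methods. In [13], the interchange of the large-dimension limit with the long-time and zero-regularization limits is assumed. Those networks have fixed couplings and are not covered here, but our problem requires the same interchanges.

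This paper settles three questions for a class of nonisotropic, possibly nonnormal, random matrices that contains (2) for $\sigma>0$ and $m$ of order $n$:

1. the rate at which (1) forgets an arbitrary full-rank initial matrix;
2. the distribution of all the Lyapunov exponents, with $t\to\infty$ taken before $n\to\infty$;
3. the edges of the gaps in this distribution, under a bounded-resolvent condition, and the noise level at which a gap closes.

Several tools are borrowed. The link between the growth of powers of an operator and its determinant is from [15], and a determinant of this kind also appears in [13]. Limits were interchanged in [11] for the centered case. We also use the comparison theorems of [16], [17], a determinant formula for circular perturbations [18], and a Fock-space factorization in the spirit of [19].

Section II represents the exponents through finite products. Section III states and proves the main theorem and applies it to (2). Section IV works out examples, and Section V concludes.

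## II. Representation of Solutions

We consider (1) with independent identically distributed real matrices

$$A_t=A+G_t+\frac1m\sum_{j=1}^m x_{t,j}y_{t,j}^T+\sigma Z_t.\tag{4}$$

The index $t$ is dropped when it plays no role. The following assumption, with a constant $L\ge1$, is in force throughout.

*Assumption 1:* We have $G=\sum_k g_kG^{(k)}$, $x_j=F\xi_j$, $y_j=F'\xi_j$, and $Z=n^{-1/2}(z_{ij})$, where $A,G^{(k)},F,F'$ are deterministic. The *driving variables*, namely the $g_k$, the $z_{ij}$, and the coordinates of the $\xi_j$, are independent with mean zero and variance one. Either they are all Gaussian, or they are all bounded by $L$ and the $z_{ij}$ have densities bounded by $L$. Finally,

$$\|A\|,\|F\|,\|F'\|\le L,\qquad \sigma,\ \frac mn\in[1/L,L],\qquad E|\operatorname{tr}(BG)|^2\le\frac Ln\|B\|_F^2\ \text{ for all }B.$$

The terms $G$, $F$, $F'$ may vanish, and no two matrices need commute. We use the following notation.

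- $X=m^{-1/2}[x_1\cdots x_m]$ and $Y=m^{-1/2}[y_1\cdots y_m]$.
- $C_{xx}=Exx^T$, $C_{yy}=Eyy^T$, and $C_{xy}=Exy^T$.
- $B_N=A_N\cdots A_1$, $\wedge^k$ is the $k$th exterior power, and $\rho$ is the spectral radius.
- $\Lambda_k=\lim_N N^{-1}E\log\|\wedge^kB_N\|$. The Lyapunov exponents are $\chi_k=\Lambda_k-\Lambda_{k-1}$, with $\chi_0=\infty$ and $\chi_{n+1}=-\infty$.
- $\langle f\rangle$ is the average of $f(z)$ over the circle $|z|=r$.
- $K$ is a constant that depends only on $L$, and on $\varepsilon$ when present. Terms $o(1)$ vanish as $n\to\infty$, uniformly under Assumption 1.

The *free model* $\hat H$ of a random matrix $H$ is obtained by replacing its driving variables by free standard semicircular elements. We write $\tau$ for the normalized trace and $|d|^2=d^*d$. Standard facts of free probability are taken from [20]. The next theorem is the form we need of the moment and spectrum comparisons in [16, Sec. 2] (Gaussian case) and [17, Sec. 2] (bounded case).

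*Theorem A:* Let $H=H_0+\sum g_kH_k$ have Hermitian coefficients and size at most $n^5$. Let the $g_k$ be independent, centered, of variance one, and either all Gaussian or all bounded by $L$. Suppose that

$$\|H_0\|\le L,\qquad \Big\|\sum H_k^2\Big\|\le L,\qquad \sum|\operatorname{tr}(BH_k)|^2\le\frac Ln\|B\|_F^2\ \text{ for all }B.$$

Fix $q,D,\delta>0$, with $q$ an integer. For $n\ge n_0(L,q,D,\delta)$, the expected normalized trace of $H^{2q}$ is within $\delta$ of $\tau(\hat H^{2q})$. Moreover, with probability at least $1-n^{-D}$, the spectrum of $H$ lies within distance $\delta$ of that of $\hat H$.

In particular, every moment of $\|A_t\|$ is bounded independently of $n$.

Let $a^0$ be the free model of $A+G+XY^T$. Take a Haar unitary $u$ and standard circular elements $c_{ij}$, free from each other and from the semicircular elements. The matrix $\mathbf c=n^{-1/2}(c_{ij})$ is circular and $*$-free from $\{a^0,u\}$. Put

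$$a=a^0+\sigma\mathbf c,\qquad a_t=u^{t-1}au^{1-t}.$$

The entries of different $a_t$ are free copies of each other. For every fixed word $W$ in the matrices and their adjoints,

$$n^{-1}E\operatorname{tr}W(A_1,A_2,\ldots)=\tau W(a_1,a_2,\ldots)+o(1).\tag{5}$$

To see this, expand $W$ into products $W_1\cdots W_{2q}$ of matrices affine in the driving variables, padding with zeros and identity factors as needed. Place the $W_j$ on the cyclic superdiagonal of a block matrix $V$. Then $2q\operatorname{tr}(W_1\cdots W_{2q})$ is the top Fourier coefficient of $\operatorname{tr}(e^{i\theta}V+e^{-i\theta}V^*)^{2q}$, so Theorem A applies. Replacing $\hat Z$ by $\mathbf c$ removes from the noncrossing Wick expansion only the pairings of $Z$ with $Z$ and of $Z^T$ with $Z^T$. These act as $B\mapsto B^T/n$ and contribute $O(1/n)$.

Let $U$ be the cyclic shift $(Uv)_t=v_{t+1}$ on $N$ blocks, and set

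$$\mathcal M_N(z)=\operatorname{diag}(A_1,\ldots,A_N)-zU,\qquad\text{so that}\qquad \det\mathcal M_N(z)=\pm\det(z^N-B_N).\tag{6}$$

For fixed $N$, bounded $z$, and a fixed polynomial $\pi$ of degree less than $N$,

$$\frac1{nN}E\operatorname{tr}\pi(\mathcal M_N^*\mathcal M_N)=\tau\,\pi(|a-zu|^2)+o(1).\tag{7}$$

Indeed, words with a nonzero net shift have trace zero on both sides, and (5) handles the others.

The following estimate says that one step couples any two $k$-dimensional volumes at a cost only exponential in $n$.

*Lemma 1:* For every $k$ and every nonzero real matrix $\Xi$ acting on $\wedge^k\mathbb R^n$,

$$E\,|\operatorname{tr}(\Xi\wedge^kA_t)|^{-1/2}\le e^{Kn}\|\Xi\|_F^{-1/2}.$$

*Proof:* Let $\zeta$ be a row of $(z_{ij})$ and $v$ a unit vector. The variable $v^T\zeta$ has density at most $\sqrt2L$ [21]. Hence

$$E|\alpha+v^T\zeta|^{-1/2}\le K(1+\alpha^2)^{-1/4}.$$

For $|\alpha|\le2$ this is immediate. For $|\alpha|>2$, the event $|v^T\zeta|>|\alpha|/2$ has probability at most $4/\alpha^2$ and contributes at most $K|\alpha|^{-2/3}$, by Hölder's inequality. By scaling,

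$$E\|f(\zeta)\|^{-1/2}\le K\big(E\|f(\zeta)\|^2\big)^{-1/4}\tag{8}$$

for scalar affine $f$. The same holds for vector-valued affine $f$. To check this, pair $f$ with an independent standard Gaussian vector $g$, and note that convexity gives $E(g^TQg)^{-1/4}\le(\operatorname{tr}Q)^{-1/4}E|g_1|^{-1/2}$ for $Q\ge0$.

Now condition on everything except $Z$, and put $f=\operatorname{tr}(\Xi\wedge^kA_t)$. This is affine in each row of $Z$. Let $f_i$ be its conditional $L^2$ norm given the first $i$ rows. Then $f_i$ is the norm of an affine function of row $i$. Applying (8) $n$ times gives $E|f|^{-1/2}\le K^nf_0^{-1/2}$.

Distinct square-free monomials in the $z_{ij}$ are orthonormal. Those of degree $k$ alone give

$$f_0^2\ge k!\,(\sigma^2/n)^k\|\Xi\|_F^2\ge e^{-n/\sigma^2}\|\Xi\|_F^2.\qquad\square$$

*Theorem 1:* For all $N\ge1$ and $0\le k\le n$,

$$\big\|\log\|\wedge^kB_N\|-N\Lambda_k\big\|_{L^2}+\big\|\log\rho(\wedge^kB_N)-N\Lambda_k\big\|_{L^2}\le Kn\sqrt N.\tag{9}$$

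Moreover, let $M(t)$ and $M'(t)$ solve (1) with the same $A_t$, from any two deterministic matrices of rank $p$ with different column spaces. Then, almost surely,

$$\lim_{t\to\infty}\frac1t\log\|M(t)M(t)^T-M'(t)M'(t)^T\|=-(\chi_p-\chi_{p+1}).\tag{10}$$

*Proof:* See the Appendix. $\square$

We also need the following known formula (see [18]), whose short proof is included.

*Lemma 2:* If $\mathbf c$ is circular and $*$-free from $d$, then for $\eta\ge0$,

$$\tau\log(|d+\sigma\mathbf c|^2+\eta^2)=\max_{v\ge0}\Big\{\tau\log(|d|^2+v^2)-\frac{(v-\eta)^2}{\sigma^2}\Big\},\tag{11}$$

and the maximizer is at most $\eta+\sigma$.

*Proof:* The symmetrized law of $|d+\sigma\mathbf c|$ is the free convolution of that of $|d|$ with the semicircle law of variance $\sigma^2$ [22]. For $\eta>0$, put $g=\eta\,\tau(|d+\sigma\mathbf c|^2+\eta^2)^{-1}$ and $v=\eta+\sigma^2g$. The subordination equation for this convolution is $g=v\,\tau(|d|^2+v^2)^{-1}$, that is,

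$$\eta/v+\sigma^2\tau(|d|^2+v^2)^{-1}=1.$$

The left side decreases in $v$, so $v$ is the unique maximizer in (11). Also $v(v-\eta)\le\sigma^2$. Both sides of (11) have derivative $2g$ in $\eta$, and their difference vanishes at infinity. Letting $\eta\downarrow0$ covers the remaining case. $\square$

## III. Main Results

The distribution of the exponents will be described by

$$\Psi(s)=\max_{w\ge0}\Big\{\ell(s,w)-\frac w{\sigma^2}\Big\},\qquad \ell(s,w)=\tau\log(|a^0-e^su|^2+w).\tag{12}$$

To describe the gaps, we call a real matrix $\tilde A$ and a real number $b$ an *effective pair* at radius $r$ if $R(z)=(\tilde A-z)^{-1}$ exists on $|z|=r$ and

$$\tilde A=A+bC_{xy}-E[G\langle R\rangle G],\qquad b\Big(1+\frac1m\operatorname{tr}(\langle R\rangle C_{xy})\Big)=1.\tag{13}$$

The pair is *regular* if $r\in[1/L,L]$, $|b|\le L$, and $\|R(z)\|\le L$ on the circle. Its *loop gain* is $h(r)=\rho(\Phi)$, where

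$$\Phi(B)=\mathcal S(\langle R^*BR\rangle),\qquad \mathcal S(B)=E[G^TBG]+\frac{b^2}m\operatorname{tr}(C_{xx}B)\,C_{yy}+\frac{\sigma^2}n\operatorname{tr}(B)\,I.\tag{14}$$

By Cauchy's theorem, $\langle R\rangle$ does not change until the circle meets an eigenvalue of $\tilde A$. An effective pair therefore remains effective on a whole annulus.

*Main Theorem:* Let Assumption 1 hold. For every $\varepsilon>0$ there are $n_0$ and $\delta>0$, depending only on $L$ and $\varepsilon$, such that 1)–3) hold for $n\ge n_0$. Statement 4) holds for every $n$.

1) For $|s|\le L$,

$$\Big|\frac2n\sum_{i=1}^n\max(\chi_i,s)-\Psi(s)\Big|\le\varepsilon.$$

2) Suppose that a regular effective pair has $h(r)\le1-\varepsilon$. If $p$ eigenvalues of $\tilde A$ lie outside the circle $|z|=r$, then

$$\chi_p\ge\log r+\delta,\qquad \chi_{p+1}\le\log r-\delta.$$

3) Suppose in addition that the pair is regular at all radii from $r$ to $r'$, and that $h(r')\ge1+\varepsilon$. Then at least $\delta n$ exponents lie between $\log r$ and $\log r'$.

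4) If $\Psi$ is affine near $\log r$, then there is an effective pair at radius $r$ with $h(r)\le1$.

We begin with some properties of a regular pair. Let $\Phi_0$ be $\Phi$ without the last term of $\mathcal S$. For $B\ge0$,

$$\frac{\sigma^2}{n}\operatorname{tr}(B)I\le\mathcal S(B)\le\frac Kn\operatorname{tr}(B)I.$$

The Perron–Frobenius eigenmatrix $P$ of the positive map $\Phi$ can thus be normalized so that

$$I\le P\le KI,\qquad \Phi(P)=hP,\qquad \Phi_0(P)\le(1-1/K)hP.\tag{15}$$

Moving $r$ by $\Delta$, with $|\Delta|\le1/(2L)$, keeps $\|R\|\le2L$ and changes $\Phi(P)$ by at most $K|\Delta|$. Hence $h$ is Lipschitz in $r$.

Next we make (4) linear in the driving variables. Put $J=I_n\oplus0$ and

$$\mathbf G=\begin{bmatrix}G+\sigma Z&X\\Y^T&0\end{bmatrix},\qquad \mathbf A=A\oplus(-I_m),\qquad \tilde{\mathbf A}=\tilde A\oplus(-b^{-1}I_m).$$

Let $\mathbf G^0$ be $\mathbf G$ without $\sigma Z$, and let $\mathbf R=(\tilde{\mathbf A}-zJ)^{-1}=R\oplus(-bI_m)$. Then (13) is the single equation

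$$\mathbf A-\tilde{\mathbf A}=E[\mathbf G^0\langle\mathbf R\rangle\mathbf G^0].\tag{16}$$

For $0\le\theta\le1$, define

$$\mathbf M(\theta,z)=\operatorname{diag}_{t\le N}\big(\tilde{\mathbf A}+\theta^2(\mathbf A-\tilde{\mathbf A})+\theta\mathbf G_t\big)-zU\otimes J.$$

Eliminating the blocks $-I_m$ from $\mathbf M(1,z)$ leaves the Schur complement $\mathcal M_N(z)$.

*Lemma 3:* Take a regular effective pair and a matrix $P$ with $I\le P\le KI$.

a) If $\Phi(P)\le(1-\varepsilon)P$ and $n,N$ are large enough, then the free model of $\mathbf M(\theta,z)$ has an inverse of norm at most $K$, for all $\theta\in[0,1]$ and $|z|=r$.

b) If $\Phi_0(P)\le(1-\varepsilon)P$, then $d=a^0-ru$ satisfies

$$\|d^{-1}\|\le K,\qquad h(r)\le\max\{1,\ \sigma^2\tau(|d|^{-2})\}.$$

*Proof:* a) Define $\mathbf\Phi(B)=E[\mathbf G^T\langle\mathbf R^*B\mathbf R\rangle\mathbf G]$ and $\mu_P=m^{-1}\operatorname{tr}(C_{xx}\langle R^*PR\rangle)$. Block multiplication gives

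$$\mathbf\Phi(P\oplus\mu I)=\big(\Phi(P)+b^2(\mu-\mu_P)C_{yy}\big)\oplus\mu_PI.\tag{17}$$

Take $\mu=\mu_P+\varepsilon/(1+b^2\|C_{yy}\|)$. Then $\mathbf P=P\oplus\mu I$ is bounded above and below, and $\mathbf\Phi(\mathbf P)\le(1-1/K)\mathbf P$. Therefore

$$\|\mathbf\Phi^j(I)\|\le K(1-1/K)^j.\tag{18}$$

The map $\mathbf\Phi'(B)=E[\mathbf G\langle\mathbf RB\mathbf R^*\rangle\mathbf G^T]$ obeys the same bound. Indeed, the covariance bound on $\mathbf G$ and trace duality give

$$\|\mathbf\Phi'^{\,j}(I)\|\le\frac Kn\operatorname{tr}\mathbf\Phi'^{\,j-1}(I)\le K\|\mathbf\Phi^{j-2}(I)\|.$$

For large $N$, these estimates persist when circle averages are replaced by averages over $N$ equally spaced points, since the change is $O(1/N)$.

Write the random part of $\mathbf M(\theta,z)$ as $\sum g_kH_k$, and put $D=\mathbf M(0,z)$. The matrix $D^{-1}$ is block circulant, with diagonal blocks $\langle\mathbf R\rangle+O(1/N)$. By (16),

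$$E\mathbf M(\theta,z)=D+\sum H_kD^{-1}H_k+O(1/N+\sigma^2/n).$$

Realize the semicircular elements on full Fock space as $l_k+l_k^*$, where $l_j^*l_k=\delta_{jk}$. Put $S=\sum H_k\otimes l_k$ and $S'=\sum H_k\otimes l_k^*$. Up to the error just displayed, the free model is

$$D+S+S'+S'D^{-1}S=(1+S'D^{-1})\,D\,(1+D^{-1}S).\tag{19}$$

With the $N$-point averages,

$$\|(D^{-1}S)^j\|^2=\theta^{2j}\|\mathbf\Phi^j(I)\|,\qquad \|(S'D^{-1})^j\|^2=\theta^{2j}\|\mathbf\Phi'^{\,j}(I)\|.$$

By (18), Neumann series invert both outer factors in (19), with bounded inverses. This proves a).

b) Repeat the argument with $\mathbf G^0$, the corresponding map $\mathbf\Phi_0$, $\theta=1$, and $z=r$. The error is now $O(1/N)$, so $n$ is arbitrary. The Schur complement $d_N$ of this free model has $\|d_N^{-1}\|\le K$. As in (7), $|d_N|^2$ and $|d|^2$ have the same moments of order less than $N$. Thus $\|d^{-1}\|\le K$ and $\tau(|d_N|^{-2})\to\tau(|d|^{-2})$.

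The operator $S'$ annihilates vacuum vectors. On such vectors the inverse of (19) is $\sum_j(-D^{-1}S)^jD^{-1}$, and the terms of this sum are orthogonal. Consequently,

$$\tau(|d|^{-2})=\frac1n\operatorname{tr}\langle R^*QR\rangle,\qquad\text{where}\quad Q\oplus\mu I=\sum_{j\ge0}\mathbf\Phi_0^j(J).$$

Equation (17), for $\mathbf\Phi_0$, gives $\mu=\mu_Q$ and $Q=I+\Phi_0(Q)$. With $\kappa=\sigma^2\tau(|d|^{-2})$, we obtain

$$\Phi(Q)=Q+(\kappa-1)I\le\max(1,\kappa)\,Q.$$

Since $Q\ge I$, this bounds $h$ as claimed. $\square$

*Proof of the Main Theorem:*

*Part 1).* Put

$$\Psi_n(s)=\frac2n\sum_i\max(\chi_i,s)=\frac2n\max_k\{\Lambda_k+(n-k)s\}.$$

Lemma 2 shows that, for $0<\eta\le1$,

$$\Psi(s)=\tau\log|a-e^su|^2,\qquad \tau\log(|a-e^su|^2+\eta^2)\le\Psi(s)+K\eta.\tag{20}$$

For the upper bound, let $r=e^s$. Jensen's formula and (6) give, for every $k$,

$$\langle\log|\det\mathcal M_N|\rangle\ge\log\rho(\wedge^kB_N)+(n-k)Ns.$$

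Choose a polynomial $\pi(\lambda)$ that majorizes $\log(\lambda+\eta^2)$ on $[0,\infty)$ and is within $\eta$ of it on $[0,K]$, where $K\ge\|a-ru\|^2$. For fixed $N>\deg\pi$, equations (9), (7), and (20) yield

$$\Psi_n(s)\le\Psi(s)+K\eta+KN^{-1/2}+o(1).$$

For the lower bound, singular value decomposition gives

$$\det(e^{2Ns}+B_N^TB_N)\le2^n\max_k e^{2N(n-k)s}\|\wedge^kB_N\|^2.$$

Round $k$ down to a multiple of $\lceil n/q\rceil$, where $q=\lceil N^{1/4}\rceil$. This loses at most a factor $\max(1,e^{-Ns}\|B_N\|)^{2n/q}$. Applying (9) to the at most $q+1$ remaining values of $k$, we get

$$\frac1{nN}E\log\det(e^{2Ns}+B_N^TB_N)\le\Psi_n(s)+KN^{-1/4}.\tag{21}$$

Let $T=u^*a$, so that $|T^N|=|a_N\cdots a_1|$. By (5) and polynomial approximation, the left side of (21) equals $N^{-1}\tau\log(e^{2Ns}+|T^N|^2)+o(1)$ for fixed $N$. The Fuglede–Kadison determinant is multiplicative, and replacing $u$ by $\omega u$ with $|\omega|=1$ preserves all distributions. Hence

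$$\begin{aligned}\tau\log(e^{2Ns}+|T^N|^2)&\ge\tau\log|T^N-e^{Ns}|^2-\log2\\&=\sum_{\omega^N=1}\tau\log|T-\omega e^s|^2-\log2=N\Psi(s)-\log2.\end{aligned}$$

Thus $\Psi_n(s)\ge\Psi(s)-KN^{-1/4}-o(1)$. Choosing first $\eta$, then $N$, and then $n_0$ proves 1).

*Part 2).* Take $N=n^3$. By (15), Lemma 3a) applies. Apply Theorem A to the Hermitian dilation of $\mathbf M(\theta,z)$ at the points of a sufficiently fine net of bounded size. Theorem A also gives $\max_{t\le N}\|\mathbf G_t\|\le K$ with probability $1-o(1)$, and on this event $\mathbf M$ is Lipschitz in $(\theta,z)$. Therefore, with probability $1-o(1)$, $\mathbf M(\theta,z)$ is invertible for all $\theta\in[0,1]$ and $|z|=r$.

The winding number of $\det\mathbf M(\theta,\cdot)$ along the circle is then independent of $\theta$. At $\theta=0$ it is $N(n-p)$. At $\theta=1$, by (6), it is $N$ times the number of eigenvalues of $B_N$ of modulus less than $r^N$. So exactly $p$ eigenvalues of $B_N$ have modulus greater than $r^N$.

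By (9), $N^{-1}$ times the logarithm of the $k$th largest modulus is within $Kn^{-1/2}$ of $\chi_k$ in $L^2$. Hence

$$\chi_p\ge\log r-Kn^{-1/2},\qquad \chi_{p+1}\le\log r+Kn^{-1/2}.$$

Since $h$ is Lipschitz, the same conclusion holds at the radii $re^{\pm2\delta}$ for a small fixed $\delta$. This proves 2).

*Part 3).* With $T_0=u^*a^0$, the function $\tau\log(|T_0-z|^2+w)$ is radial and equals $\ell(\log|z|,w)$. Its Laplacian gives, for $w>0$,

$$\partial_s^2\ell=4e^{2s}w\,\tau\big[(|T_0-e^s|^2+w)^{-1}(|T_0^*-e^s|^2+w)^{-1}\big].$$

Let $w(s)\le\sigma^2$ be the maximizer in (12). Using it as a trial value at $s\pm\eta$, we find for $0<\eta\le1$ that

$$\Psi(s+\eta)+\Psi(s-\eta)-2\Psi(s)\ge w(s)\eta^2/K.\tag{22}$$

Choose a radius $e^s$ between $r$ and $r'$ at which $h=1+\varepsilon'$. Here $\varepsilon'\le\varepsilon/2$ is a positive constant small enough that (15) gives $\Phi_0(P)\le(1-\varepsilon')P$. Since $h$ is Lipschitz, $s$ is at least a fixed distance $\eta>0$ from $\log r$ and $\log r'$.

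By Lemma 3b), $d=a^0-e^su$ has $\|d^{-1}\|\le K$ and $\sigma^2\tau(|d|^{-2})\ge1+\varepsilon'$. The maximizer $w=w(s)$ is therefore positive, and

$$1=\sigma^2\tau(|d|^2+w)^{-1}\ge\frac{1+\varepsilon'}{1+K^2w}.$$

So $w\ge\varepsilon'/K^2$, and the right side of (22) is at least a positive constant. The same second difference of $\Psi_n$ equals

$$\frac2n\sum_i\max(\eta-|\chi_i-s|,\,0).$$

Part 1), with a sufficiently small tolerance, now gives 3).

*Part 4).* In this part constants may depend on the model and on $r$. By (22), the maximizer at $s=\log r$ is zero. Hence $d=a^0-ru$ satisfies

$$\sigma^2\tau(|d|^{-2})\le1.\tag{23}$$

By block inversion, $\mathbf d=\mathbf A+\hat{\mathbf G}^0-rJu$ also has a square-integrable inverse.

Take conditional expectations onto the matrix-valued functions of $z=ru$. Let $\mathbf R_\eta$, $V_\eta$, and $V'_\eta$ be those of

$$\mathbf d^*(\mathbf d\mathbf d^*+\eta^2)^{-1},\qquad(\mathbf d\mathbf d^*+\eta^2)^{-1},\qquad(\mathbf d^*\mathbf d+\eta^2)^{-1},$$

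respectively. Put $D_\eta=\mathbf A-E[\mathbf G^0\langle\mathbf R_\eta\rangle\mathbf G^0]-zJ$. The resolvent equation for operator-valued semicircular elements [20], applied to the Hermitian dilation of $\mathbf d$, has the first block column

$$\begin{aligned}D_\eta\mathbf R_\eta+\eta^2\big(I+E[\mathbf G^0\langle V'_\eta\rangle(\mathbf G^0)^T]\big)V_\eta&=I,\\ D_\eta^*V_\eta&=\big(I+E[(\mathbf G^0)^T\langle V_\eta\rangle\mathbf G^0]\big)\mathbf R_\eta.\end{aligned}$$

As $\eta\downarrow0$, $\mathbf R_\eta$ converges in $L^2$, while $V_\eta$ and $V'_\eta$ converge in $L^1$. The limits satisfy

$$D_0\mathbf R=I,\qquad V=\mathbf R^*\mathbf P\mathbf R,\qquad\text{where}\quad\mathbf P=I+E[(\mathbf G^0)^T\langle V\rangle\mathbf G^0].$$

The function $\mathbf R=D_0^{-1}$ is rational and square integrable, so it has no pole on the circle. Its average is real, since the model has real coefficients.

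The free model is invariant under $(X,Y)\mapsto(XO,YO)$ for every orthogonal $O$. This forces $\mathbf R=R\oplus(-bI)$ and $\mathbf P=P\oplus\mu I$. The equation $D_0\mathbf R=I$ shows that $b$ is a nonzero constant and that (16) holds, so we have an effective pair.

Finally, $\mathbf P=I+\mathbf\Phi_0(\mathbf P)$ and (17) give $P\ge I+\Phi_0(P)$. Lemma 3b) and (23) yield $h(r)\le1$. $\square$

*Remark 1:* Part 1) identifies $\Psi'/2$ as the asymptotic distribution function of the exponents. If the only noise is white, so that $A_t=A+\sigma Z_t$, no free probability is needed to state the result. The effective pair is $(A,1)$, and with $r=e^s$,

$$\Psi(s)=\max_{w\ge0}\Big\{\frac1n\big\langle\log\det\big((A-z)^*(A-z)+w\big)\big\rangle-\frac w{\sigma^2}\Big\},\qquad h(r)=\frac{\sigma^2}n\big\langle\|(A-z)^{-1}\|_F^2\big\rangle.\tag{24}$$

*Remark 2:* If $r>\rho(EA_t)$, then $(EA_t,1)$ is an effective pair with $\langle R\rangle=0$. In the absence of the sample term, $h(r)<1$ is then the small-gain test for mean-square stability of $A_t/r$ [23]. The Main Theorem shows that this test, used on circles that separate the spectrum, also decides the interior gaps of the almost sure spectrum.

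*Remark 3:* The white error is used in Lemmas 1 and 2. Its level may be arbitrarily small but must stay fixed as $n$ grows. We do not treat $\sigma=0$, batches of size $o(n)$, or the unnormalized rule of [2]. The rate (10) measures the loss of memory of the initial matrix. The iterates themselves keep fluctuating.

We now specialize to two families in which all proportions stay fixed as $n\to\infty$. In both, $\sigma>0$ is fixed and $1\le q<k$.

*Case A (noisy power method).* Let $A_t=A_0\otimes I_l+\sigma Z_t$, where $A_0$ is any fixed real $k\times k$ matrix. Let $\alpha_1\ge\cdots\ge\alpha_k$ be the moduli of its eigenvalues, with $\alpha_q>\alpha_{q+1}$. Put $p=ql$, and let $h$ be given by (24).

*Case B (Oja's algorithm).* Let $A_t$ be given by (2), with fixed $\gamma>0$, batch size $m=\beta n$, and samples $C^{1/2}\xi$. Let $C$ have eigenvalues $\lambda_1>\cdots>\lambda_k\ge0$ of multiplicities $\nu_jn$, and put $p=(\nu_1+\cdots+\nu_q)n$. Define $\alpha_j=1+b\gamma\lambda_j$, where $b$ is the unique positive root of

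$$b+\frac1\beta\sum_{j\le q}\nu_j\frac{b\gamma\lambda_j}{1+b\gamma\lambda_j}=1.\tag{25}$$

Let $h(r)$ be the largest eigenvalue of the $2\times2$ matrix

$$\sum_{j=1}^k\frac{\nu_j}{|\alpha_j^2-r^2|}\,\varphi_j\varphi_j^T,\qquad \varphi_j=\begin{bmatrix}(\alpha_j-1)/\sqrt\beta\\ \sigma\end{bmatrix}.\tag{26}$$

*Theorem 2:* Under Assumption 1, in Case A or Case B, consider $h$ on $(\alpha_{q+1},\alpha_q)$. If $\min h<1$, then $h=1$ has exactly two roots $r_-<r_+$, and

$$\chi_p\to\log r_+,\qquad\chi_{p+1}\to\log r_-.$$

The rate of global convergence in (10) therefore tends to $\log(r_+/r_-)$. If $\min h\ge1$, this rate tends to zero.

*Proof:* See the Appendix. $\square$

## IV. Examples

The following examples are exact evaluations of the formulas above.

*Example 1:* Let $A_t=\sigma Z_t$. For $r<\sigma$, the maximizer in (24) is $w=\sigma^2-r^2$, and $\Psi'(s)/2=r^2/\sigma^2$. The numbers $e^{\chi_i}$ thus have the limiting density $2r/\sigma^2$ on $[0,\sigma]$. This recovers the triangle law of [10], [11].

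*Example 2:* In Case A, take

$$A_0=\begin{bmatrix}\alpha_1&\kappa\\0&\alpha_2\end{bmatrix},\qquad\alpha_1>\alpha_2\ge0.$$

Put $D=\alpha_1^2-\alpha_2^2$ and $\tilde\sigma^2=\sigma^2\big(1+\kappa^2/(\alpha_1-\alpha_2)^2\big)$. Partial fractions give

$$h(r)=\frac{\tilde\sigma^2}2\Big(\frac1{\alpha_1^2-r^2}+\frac1{r^2-\alpha_2^2}\Big).$$

The limiting rate is positive exactly when $2\tilde\sigma^2<D$, and then

$$r_\pm^2=\tfrac12\Big(\alpha_1^2+\alpha_2^2\pm\sqrt{D^2-2\tilde\sigma^2D}\Big).$$

At any fixed error level, a large enough off-diagonal entry closes the gap, although the eigenvalues of the mean do not change.

*Example 3:* In Case B, take the singular covariance with $\lambda_1=1$, $\lambda_2=0$, and $\nu_1=\nu_2=1/2$. Let $\beta=1$ and $\gamma=4/3$. Then $b=3/4$, $\alpha_1=2$, and $\alpha_2=1$. The condition $h<1$ becomes

$$1<r^2<\frac72,\qquad\frac{\sigma^2}2\Big(\frac1{r^2-1}+\frac1{7/2-r^2}\Big)<1.$$

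The limiting rate is positive exactly when $\sigma^2<5/4$, with $r_\pm^2=\big(9\pm\sqrt{25-20\sigma^2}\big)/4$. As $\sigma\downarrow0$, it tends to $\frac12\log(7/2)\approx0.626$. Iterating the mean matrix would give $\log(7/3)\approx0.847$. The difference is due to sampling.

## V. Conclusions

For independent updates with a bounded mean and a white error component, the high-dimensional Lyapunov spectrum is given by (12), without isotropy or normality. The interchange of limits follows from the volume estimate in Lemma 1. Where the effective resolvent is bounded, a loop gain below one excludes every exponent, and the gap ends where the gain crosses one. For the block form (2) of Oja's algorithm with proportional multiplicities, Theorem 2 replaces the eigenvalue gap of the differential equation by the exact limiting rate of the random iteration, and determines when that rate vanishes.

## Appendix

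*Proof of Theorem 1:* For $1\le t\le N$, put

$$\Gamma_t=\log\|\wedge^k(A_N\cdots A_{t+1})\|+\log\|\wedge^k(A_{t-1}\cdots A_1)\|.$$

Let $v'$ be a top right singular vector of the first exterior power, and $v$ a top left singular vector of the second. They are independent of $A_t$, and

$$\log|v'^T(\wedge^kA_t)v|\le\log\|\wedge^kB_N\|-\Gamma_t\le k\log\|A_t\|.$$

Lemma 1 and Markov's inequality control the left side, and the moments of $\|A_t\|$ control the right side. Thus

$$\big\|\log\|\wedge^kB_N\|-\Gamma_t\big\|_{L^2}\le Kn.\tag{27}$$

Since $\Gamma_t$ does not depend on $A_t$, the Efron–Stein inequality bounds the variance of $\log\|\wedge^kB_N\|$ by $KNn^2$.

The means $f_N=E\log\|\wedge^kB_N\|$ are subadditive. By (27), they also satisfy $f_{N+N'+1}\ge f_N+f_{N'}-Kn$. Fekete's lemma, applied to $f_N$ and to $f_{N-1}-Kn$, gives

$$|\Lambda_k|\le Kn,\qquad 0\le f_N-N\Lambda_k\le Kn.\tag{28}$$

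This proves the first bound in (9). For the second, use

$$2^{-n}\big|\operatorname{tr}\big((\wedge^kB_{N-1})(\wedge^kA_N)\big)\big|\le\rho(\wedge^kB_N)\le\|\wedge^kB_N\|,$$

and apply Lemma 1 conditionally, with $\Xi=\wedge^kB_{N-1}$.

To prove (10), apply the multiplicative ergodic theorem [24] to $A_2,A_3,\ldots$. It supplies a basis $e_1,\ldots,e_n$, independent of $A_1$, in which a nonzero exterior vector $\sum c_Ie_I$ grows with exponent $\max\{\sum_{i\in I}\chi_i:c_I\ne0\}$.

Almost surely, the ranges of $A_1M(0)$ and $A_1M'(0)$ are graphs of matrices $Q$ and $Q'$ over the first $p$ coordinates, and $(Q'-Q)e_p$ has a nonzero $e_{p+1}$ component. Indeed, these conditions define a Zariski open set of matrices $A_1$. The set is nonempty because $GL_n$ is transitive on pairs of $p$-planes with a given intersection dimension, and $A_1$ has a density.

Normalize the exterior vectors $\omega,\omega'$ of the two graphs to have coefficient one on $e_1\wedge\cdots\wedge e_p$. Both have exponent $\Lambda_p$, while $\omega-\omega'$ has exponent at most $\Lambda_p-\chi_p+\chi_{p+1}$. This gives the upper bound in (10).

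The vector $v=e_p+Q'e_p$ lies in the second graph and has exponent $\chi_p$, and $\omega\wedge v$ has exponent $\Lambda_{p+1}$. The sine of the angle between the image of $v$ and the image of the first graph therefore has exponent $\chi_{p+1}-\chi_p$. This gives the lower bound. $\square$

*Proof of Theorem 2:* In Case B, (4) holds with $A=I$, $G=0$, and $C_{xx}=C_{yy}=C_{xy}=\gamma C$. Every effective pair has $\tilde A=I+b\gamma C$. For real $\alpha$, the average $\langle(\alpha-z)^{-1}\rangle$ is $1/\alpha$ if $|\alpha|>r$ and zero if $|\alpha|<r$. Thus (13) reads

$$b+\frac1\beta\sum_{|\alpha_j|>r}\nu_j\frac{\alpha_j-1}{\alpha_j}=1.\tag{29}$$

For $b>0$ and $\alpha_{q+1}<r<\alpha_q$, this is (25). The range of $\mathcal S$ is spanned by $C$ and $I$, and $\langle|\alpha-z|^{-2}\rangle=1/|\alpha^2-r^2|$. Hence the loop gain is given by (26).

The function $h$ is strictly convex in $r^2$ in Case B. It is strictly convex in $\log r$ in Case A, by the Laurent expansion of the resolvent. In both cases it tends to infinity at the ends of $(\alpha_{q+1},\alpha_q)$.

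Neither $h$ nor $\Psi$ depends on $n$. For $\Psi$ in Case B, every noncrossing pairing joins an $X$ to an $X^T$, so the moments involve only $\gamma$, $\beta$, and normalized traces of powers of $C$.

Suppose that $\min h<1$, and fix $r\in(r_-,r_+)$. Part 2) of the Main Theorem gives $\chi_{p+1}<\log r<\chi_p$ for large $n$. Part 3), with $r'$ slightly above $r_+$, gives $\chi_p\le\log r'$. With $r'$ slightly below $r_-$, it gives $\chi_{p+1}\ge\log r'$. Letting $r$ and $r'$ approach the roots proves the two limits.

Conversely, suppose that $\chi_p-\chi_{p+1}$ stays away from zero along a subsequence. We show that $\min h<1$. The numbers $\chi_p$ are bounded, because $\chi_1\le K$, $\Lambda_n\ge-Kn$, and $n-p$ is proportional to $n$. Along a further subsequence, a fixed open interval $\mathcal I$ therefore lies between $\chi_{p+1}$ and $\chi_p$. By Part 1), $\Psi$ is affine on $\mathcal I$. By Part 4), every $r$ with $\log r\in\mathcal I$ has an effective pair with $h(r)\le1$.

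In Case B, such a pair has $b>0$. Otherwise $b<0$, and each $(\alpha_j-1)/\alpha_j$ in (29) is either nonpositive or greater than one, so it is at most its square. The first diagonal entry of (26) would then give

$$1-b\le\frac1\beta\sum_{|\alpha_j|>r}\nu_j\frac{(\alpha_j-1)^2}{\alpha_j^2-r^2}\le h(r)\le1,$$

a contradiction. So $b$ solves (25) with $q$ replaced by some $q'\in\{0,\ldots,k\}$.

In both cases there are thus finitely many candidate pairs and annuli. By strict convexity, $h=1$ at only finitely many radii among them. Choose $r$ outside this finite set, with $\log r\in\mathcal I$. Its pair has $h(r)<1$. By Part 2), the number of eigenvalues of $\tilde A$ outside the circle equals, for large $n$, the number of exponents above $\log r$, which is $p$. The pair and annulus are therefore those of the theorem, and $\min h<1$. $\square$
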